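\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\one}{\bm{1}}

\title{A Short Proof of Core Stability in\\ Competitive Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit data exchange between firms that compete on predictive accuracy.
Tang, Song, Ray Chaudhury, and Mehta proved that if the most accurate firms
split the whole market, and accuracy is monotone and continuous in the data
received, then some exchange is core-stable. We derive this theorem from one
short lemma: along any sequence of blocking deviations, each deviation after
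the first reduces the number of winning firms. The proof solves no optimization
problem, needs no separate treatment of ties, and does not use continuity. It
also shows that $n$ firms reach a core-stable exchange after at most $n$
deviations, however these are chosen, and this bound is tight. Finally, we give
a direct proof of the same authors' exact threshold for approximate core
stability in partially rational markets.
\end{abstract}

\section{Introduction}

A firm that shares its data keeps the use of it, but may lose customers to the
rival whose predictions it has just improved. An agreement to share data
therefore affects every firm in the market, including those left out of it, and
any group of firms may be tempted to replace it with an agreement of their own.

\paragraph{Stability under Competition.}
Tang, Song, Ray Chaudhury, and Mehta~\cite{TSCM} call an exchange
\emph{core-stable} if no group can raise the market share of all its members by
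leaving, given that the remaining firms then pool all their data. Their main
theorem is that such an exchange exists in every \emph{fully rational} market,
where only the most accurate firms have customers.

Their proof maximizes, for each candidate coalition, the accuracy its members
can attain in common, and shows that these optimal exchanges dominate all other
deviations. It then selects a coalition by utility and breaks ties by size.
Stability is checked in three cases, the last of which merges two tied
coalitions and optimizes again over their union. We know of no other proof. This
paper replaces the construction with a single observation:
\begin{center}
\emph{once a coalition has deviated profitably, the next one must recruit a
current winner,\\ and a winner gains only if the number of winners falls.}
\end{center}

\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of~\cite{TSCM} (Theorem~1 there) directly from
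the definitions. Our Theorem~\ref{thm:full} is somewhat stronger: it assumes
only monotonicity, and it bounds the length of every sequence of blocking
deviations by $n$.

\item We also give a short proof of their threshold for approximate cores in
\emph{partially rational} markets (Theorem~\ref{thm:partial}, here and there).
One explicit deviation replaces their feasibility and minimax analysis. This
part is independent of the first.
\end{itemize}

\subsection{Further Related Work}

\paragraph{The original proofs.}
Our arguments keep several ideas from~\cite{TSCM}. Cases~I and~II of their
Lemma~3 use, respectively, the gain of an agent common to two coalitions and the
comparison of two disjoint coalitions by monotonicity. Both steps reappear in
our Lemma~\ref{lem:descent}. The difference is that they ask whether the new
coalition meets the old \emph{coalition}, whereas we ask whether it meets the
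old \emph{set of winners}. This removes the case of ties, and the rest of the
construction is then unnecessary. They also describe informally a process in
which coalitions shrink until they are stable, but do not prove that it
terminates. Theorem~\ref{thm:full} makes that picture precise, with winners
counted in place of members. In Theorem~\ref{thm:partial}, the choice of the
poorest agents as deviators and the averaging bounds~\eqref{eq:average} are
theirs.

\paragraph{Coalition formation.}
The principle that those who divide a fixed prize favor a smallest winning
coalition goes back to Gamson~\cite{Gamson} and Riker~\cite{Riker}; see
Shenoy~\cite{Shenoy} for core existence in simple games. Farrell and
Scotchmer~\cite{FS} obtain stability from a ranking of coalitions common to all
agents, and Banerjee, Konishi, and S\"onmez~\cite{BKS} weaken this to the
top-coalition property. The number of winners plays the role of such a ranking
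here, although we use no result from these works.

\paragraph{Data exchange.}
Core-stable exchanges without competition for customers are studied
in~\cite{ACGM,SKSC,AC}. Colin-Mourre, Garrido-Lucero, and Loiseau~\cite{CGL}
study Pareto-optimal sharing between competitors. Their equal-gain contracts
scale all accuracies by a common factor, up to the point where one firm holds
all the data. The deviation in Section~\ref{sec:partial} uses a similar scaling
within a coalition.

\section{Preliminaries}

We use the model of~\cite{TSCM}. The agents (firms) form the set
$N=\{1,\dots,n\}$. An \emph{exchange} is a matrix $\x\in[0,1]^{n\times n}$, in
which agent $i$ receives the fraction $x_{i,j}$ of the data of agent $j$. Her
accuracy $P_i(\x_i)$ depends on the $i$th row $\x_i$. Each function
$P_i\colon[0,1]^n\to\mathbb{R}$ is \emph{monotone}, meaning non-decreasing in
every coordinate. The accuracies determine utilities $u_i(\x)\ge0$ that sum to
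one, by rules given in the next two sections. We write $\one_S$ for the
indicator vector of $S\subseteq N$. The \emph{full exchange} is the all-ones
matrix.

\begin{definition}[Deviation]
A \emph{deviation} $(S,\y)$ consists of a non-empty coalition $S\subseteq N$ and
an exchange $\y$ such that $y_{i,j}=0$ if exactly one of $i,j$ lies in $S$, and
$y_{i,j}=1$ if neither does. The entries with $i,j\in S$ are unrestricted.
Equivalently,
\begin{equation}\label{eq:deviation}
\y_i\le\one_S\quad\text{for } i\in S,
\qquad
\y_i=\one_{N\setminus S}\quad\text{for } i\notin S.
\end{equation}
\end{definition}

\begin{definition}[Core stability]
A deviation $(S,\y)$ \emph{blocks} an exchange $\x$ if $u_i(\y)>u_i(\x)$ for all
$i\in S$. An exchange that no deviation blocks is \emph{core-stable}. More
generally, for $\beta\ge0$, the exchange $\x$ is \emph{$\beta$-core-stable} if
no deviation $(S,\y)$ has $u_i(\y)>\beta u_i(\x)$ for all $i\in S$.
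\end{definition}

\section{Fully Rational Market}

In this section the whole market goes to the agents of highest accuracy.

\begin{definition}[Fully rational market]
The \emph{winners} of an exchange $\x$ are the agents in
$W(\x)=\operatorname*{argmax}_{i\in N}P_i(\x_i)$. In a \emph{fully rational}
market, $u_i(\x)=1/|W(\x)|$ for $i\in W(\x)$, and $u_i(\x)=0$ otherwise.
\end{definition}

A \emph{blocking sequence of length $m$} is a sequence of exchanges
$\x^0,\dots,\x^m$ such that, for each $t\ge1$, some deviation $(S_t,\x^t)$
blocks $\x^{t-1}$.

\begin{theorem}\label{thm:full}
Every fully rational market with monotone accuracy functions has a core-stable
exchange. Moreover, every blocking sequence has length at most $n$.
\end{theorem}

\paragraph{Counting winners.}
It suffices to compare two consecutive deviations.

\begin{lemma}\label{lem:descent}
If $(S,\y)$ blocks some exchange and $(T,\z)$ blocks $\y$, then
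$|W(\z)|<|W(\y)|$.
\end{lemma}

\begin{proof}
An agent who strictly gains has positive utility, so $S\subseteq W(\y)$ and
$T\subseteq W(\z)$.

Suppose that $T\cap W(\y)=\emptyset$, and pick $i\in S$ and $j\in T$. Then $S$
and $T$ are disjoint, so~\eqref{eq:deviation} gives
$\z_j\le\one_{N\setminus S}=\y_j$ and $\y_i\le\one_{N\setminus T}=\z_i$. Since
$i$ wins under $\y$ and $j$ does not, monotonicity yields
\[
P_j(\z_j)\;\le\;P_j(\y_j)\;<\;P_i(\y_i)\;\le\;P_i(\z_i),
\]
which contradicts $j\in W(\z)$.

Hence some member of $T$ wins under both $\y$ and $\z$. She strictly gains, so
$1/|W(\z)|>1/|W(\y)|$.
\end{proof}

\paragraph{Construction of a core.}
We now let the agents deviate for as long as they wish.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:descent}, a blocking sequence of length $m\ge1$ satisfies
\[
n\ge|W(\x^1)|>\dots>|W(\x^m)|\ge1,
\]
so $m\le n$. Start from any exchange and extend the sequence while possible. Its
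last exchange is blocked by no deviation, and so is core-stable.
\end{proof}

The theorem bounds the number of deviations; it does not bound the time needed
to find one. The following example shows that the bound is attained.

\begin{example}[One useful dataset]
Let $n\ge3$ and $P_i(\x_i)=x_{i,1}$ for all $i$. Start from the exchange whose
only nonzero entry is $x_{n,1}=1$, so that agent $n$ wins alone. Agent $1$
blocks it by deviating alone with $y_{1,1}=0$: all accuracies become zero, and
her utility rises from $0$ to $1/n$. Next, for $k=n-1,\dots,1$ in turn, the
coalition $\{1,\dots,k\}$ deviates with all its internal entries equal to one.
Its members become the only winners, and their utilities rise from $1/(k+1)$ to
$1/k$. This blocking sequence has length $n$. Its coalitions have sizes
$1,n-1,\dots,1$, so coalition size cannot replace the number of winners in
Lemma~\ref{lem:descent}.
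\end{example}

\section{Partially Rational Market}\label{sec:partial}

We turn to markets in which less accurate agents also have customers. Let
$g\colon[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with
$g(0)=0$. We call $g(P_i(\x_i))$ the \emph{weight} of agent $i$, and set
\[
u_i(\x)=\frac{g(P_i(\x_i))}{\sum_{j\in N}g(P_j(\x_j))},
\]
with $u_i(\x)=1/n$ if all weights vanish. As in~\cite[Theorem~2]{TSCM}, we take
$n\ge3$ and $P_i(\x_i)=\sum_{j\ne i}x_{i,j}$.

Suppose that $k$ agents deviate. By the intermediate value theorem, their
weights can be set independently to any values between $0$ and the maximum
$a_k=g(k-1)$. If $k<n$, each outsider has weight $b_k=g(n-k-1)$; we put $b_n=0$.
Define
\[
\beta_k=\frac{n a_k}{k a_k+(n-k)b_k},
\qquad
\beta^*=\max_{1\le k\le n}\beta_k.
\]
The denominators are positive because $n\ge3$, and
$\beta^*\ge\beta_{n-1}=n/(n-1)>1$.

\begin{theorem}[Tang et al.~\cite{TSCM}]\label{thm:partial}
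In this market, a $\beta$-core-stable exchange exists if and only if
$\beta\ge\beta^*$. For every such $\beta$, the full exchange is
$\beta$-core-stable.
\end{theorem}

\begin{proof}
\textbf{Case I ($\beta\ge\beta^*$).}
The full exchange gives every agent utility $1/n$. Consider a deviation by $k$
agents whose average weight is $w\le a_k$. If all $n$ weights vanish, no utility
changes. Otherwise the average utility of the deviators is
\[
\frac{w}{kw+(n-k)b_k}\le\frac{a_k}{ka_k+(n-k)b_k}
=\frac{\beta_k}{n}\le\frac{\beta}{n}.
\]
Either way some deviator receives at most $\beta/n$, so the full exchange is
$\beta$-core-stable.

\medskip\noindent
\textbf{Case II ($\beta<\beta^*$).}
Given any exchange $\x$, define the targets
\[
t_i=\beta u_i(\x)+\frac{\beta^*-\beta}{n}.
\]
They are positive and sum to $\beta^*$. Relabel the agents so that
$t_1\le\dots\le t_n$. Choose $k$ with $\beta_k=\beta^*$; since $\beta_k>1$, we
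have $a_k>b_k$. Put $S=\{1,\dots,k\}$ and $\tau=t_1+\dots+t_k$. The ordering of
the targets gives
\begin{equation}\label{eq:average}
(n-k)t_k\le\beta^*-\tau
\qquad\text{and}\qquad
\tau\le\frac{k}{n}\,\beta^*.
\end{equation}
Let $(S,\y)$ be a deviation that gives each $i\in S$ the weight
$a_kt_i/t_k\in(0,a_k]$. Then $u_i(\y)=a_kt_i/D$ for $i\in S$, where
$D=a_k\tau+(n-k)b_kt_k>0$. By~\eqref{eq:average},
\[
D\le b_k\beta^*+(a_k-b_k)\tau
\le\beta^*\cdot\frac{ka_k+(n-k)b_k}{n}=a_k.
\]
Thus $u_i(\y)\ge t_i>\beta u_i(\x)$ for every $i\in S$, and $\x$ is not
$\beta$-core-stable.
\end{proof}

\end{document}
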